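# A classification of the systems of quadratic equations for which strong duality is equivalent to a finite slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Cárcamo proved that a quadratic problem with linear equations and one quadratic constraint has strong duality exactly when a certain slope is finite, whether or not the Slater condition holds. We determine how far this theorem extends. Among systems of homogeneous quadratic equations having no nonzero positive semidefinite combination, we find all those for which it holds for every quadratic objective and every set of added linear equations. The added equations may destroy the Slater condition. These systems describe unions of subspaces, quadrics and cones over the moment curve, assembled along a strongly chordal graph according to three incidence rules. In particular, for constraints $x_ix_j=0$, chordal graphs govern the S-lemma, whereas strongly chordal graphs govern its Slater-free form. Under the same assumption we also classify the systems for which first-order conditions suffice. A many-block version of the non-strict projection lemma follows.

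**Key words.** Strong duality, Nonconvex quadratic programming, S-lemma, Exact penalty, Strongly chordal graph, Variety of minimal degree.

**Mathematics subject classification.** Primary: 90C20, 90C46, 90C26, 14P05, 05C75.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a quadratic function, let $g=(g_1,\dots,g_m)$ be a system of quadratic forms, and let $C=H^{-1}(d)$ be an affine subspace. We study the problem

$$\mu\doteq\inf\{f(x):\ g(x)=0,\ x\in C\}\tag{1}$$

together with its regularized Lagrangian dual

$$\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in C}\ [f(x)+\lambda^\top g(x)].\tag{2}$$

Nonhomogeneous constraints are included, since one of the linear equations may be $x_0=1$. For finite $\mu$, *strong duality* means that (2) has value $\mu$ and admits a solution.

There is an obvious necessary condition. Either $f\ge\mu$ on $C$, or

$$s\doteq\sup_{x\in C,\ f(x)<\mu}\ \frac{\|g(x)\|}{f(x)-\mu}<0.$$

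Equivalently, there is $\kappa\ge0$ such that

$$f(x)+\kappa\|g(x)\|\ge\mu\qquad\forall\,x\in C.\tag{3}$$

We then say that (1) has *finite slope*. This is the existence of an exact penalty, a global form of calmness [5].

Flores-Bazán and Cárcamo [10, Theorem 3.11] showed that for one quadratic inequality the corresponding condition is also sufficient, for every $f$ and $C$, with no constraint qualification. Their proof uses a relaxed form of the convexity theorem of Dines [6]. With more constraints that convexity is lost: already $(x_1x_2,x_1x_3,x_2x_3)$ has a nonconvex range. It is natural to ask for which systems $g$ the conclusion survives.

Under the Slater condition the analogous question has been answered. Blekherman, Smith and Velasco [4] and Blekherman, Sinn and Velasco [3] found the real varieties on which every nonnegative quadratic form is a sum of squares. Their theorems contain the S-lemma with equality and the chordal completion theorem [1, 11]. Related results on rank-one generated cones are in [2, 12], and recent extensions of Dines's theorem, with applications under the Slater condition, are in [13, 14]. Less is known when the Slater condition fails. Apart from cases with a convex range, the closest result known to us is the non-strict projection lemma of Meijer et al. [16], which concerns a single block constraint $(C_1x)(C_2x)^\top=0$.

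Our main result, Theorem 2.5, answers the question for all systems in which no nonzero combination of the $g_i$ is positive semidefinite on $\mathbb R^n$. Nothing is assumed on $C$, where the Slater condition may fail. The answer is an explicit list. It contains systems with arbitrarily many constraints, but it is much smaller than the list in [3]. The Veronese surface and most scrolls drop out, and chordality must be replaced by strong chordality. The classification concerns equations; inequalities enter only through squared slack variables.

The necessity proof starts from [3] and from the structure theorem in [7]. The obstruction attached to suns is reminiscent of the role of chordal bipartite graphs in rank decompositions [15].

Section 2 contains the definitions and the main theorem. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 deals with first-order conditions and the projection lemma.

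## 2 Notation and statement of the characterization

### 2.1 The homogeneous problem

Put $\mathcal G\doteq\operatorname{span}\{g_1,\dots,g_m\}$ and $V\doteq\{x:g(x)=0\}$. We shall use the following Slater condition on the whole space:

**(S)** $\mathcal G$ contains no nonzero positive semidefinite form.

The symmetric bilinear form of a quadratic form $F$ is written $F(x,y)$. We set $a\cdot b\doteq\frac12(ab^\top+ba^\top)$ and $\langle F,a\cdot b\rangle\doteq F(a,b)$. For subspaces $A,B$, the span of the products $a\cdot b$ is $A\cdot B$. The symmetric matrices annihilated by $\mathcal G$ form the space $\mathcal G^\perp$. A vector $u$ is *tangent* at $z\in V$ if $G(z,u)=0$ for all $G\in\mathcal G$.

Let $F$ be a quadratic form on a subspace $L$. It has *finite slope* if $F+\kappa\|g\|\ge0$ on $L$ for some $\kappa\ge 0$. It has a *multiplier* if $F+G\ge0$ on $L$ for some $G\in\mathcal G$. A *zero* of $F$ is a point $z\in V\cap L$ with $F(z)=0$. The property to be characterized is:

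**(P)** On every subspace, every form with finite slope has a multiplier.

To connect (P) with (1), let $L\subseteq\mathbb R\times\mathbb R^n$ be spanned by $\{1\}\times C$, and define the form $F$ on $L$ by $F(1,x)=f(x)-\mu$. Regard $g$ as independent of the new coordinate. By homogeneity and continuity, strong duality says that $F$ has a multiplier, and (3) says that $F$ has finite slope.

**Lemma 2.1.** *Let $F$ be a form on $L$.*

(a) *Suppose that $F$ has finite slope and that $x(t)$ is a polynomial curve in $L$ with $g(x(t))=O(t^\nu)$. Then either $F(x(t))=O(t^\nu)$, or its lowest term has even degree and positive coefficient. In particular, $F\ge0$ on $V\cap L$, and $F(z,u)=0$ whenever $z$ is a zero and $u\in L$ is tangent at $z$.*

(b) *$F$ has finite slope if an inequality $F+\kappa\|g\|\ge0$ holds near each unit vector $z\in V\cap L$ with $F(z)\le0$.*

(c) *Let $Q$ be a form on $L$. Then $F+\lambda Q\ge0$ for some $\lambda$, provided that either $Q$ is indefinite and $F\ge0$ on $\{Q=0\}$, or $F+\kappa|Q|\ge0$ for some $\kappa$.*

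*Proof.* For (a), let $t\to0$ from both sides; for the last assertion use $x(t)=z+tu$. Part (b) follows from compactness of the sphere. The first case of (c) is Finsler's theorem [17, Theorem 2.3]. The second reduces to it unless $Q$ is semidefinite, in which case $|Q|=\pm Q$. $\square$

### 2.2 Admissible systems

In a graph $\Gamma$, let $N[i]$ consist of $i$ and its neighbors. A vertex $v$ is *simple* if the sets $N[p]$, $p\in N[v]$, are linearly ordered by inclusion. Then $N[v]$ is a clique. The graph is *strongly chordal* if every nonempty induced subgraph has a simple vertex. Forests and interval graphs are examples.

A *sun* consists of a clique $a_1,\dots,a_h$, with $h\ge3$, and pairwise nonadjacent vertices $c_1,\dots,c_h$, where $c_i$ is adjacent to $a_i,a_{i+1}$ and to no other $a_j$ (indices modulo $h$). Farber [9] proved that a graph is strongly chordal if and only if it is chordal and has no induced sun.

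**Definition 2.2.** A *piece* in a vector space $U$ is a set of one of the following three types. Each has a *vertex* $R$.

- *Flat:* the space $U$ itself, with $R=U$.
- *Quadric:* the set $\{Q=0\}$, where $Q$ is indefinite of rank at least three, with $R=\ker Q$.
- *Moment cone:* the set $\pi^{-1}(M_\delta)$, with $R=\ker\pi$. Here $\pi:U\to\mathbb R^{\delta+1}$ is linear and onto, $\delta\ge3$, and $M_\delta=\{\pm(t_0^\delta,t_0^{\delta-1}t_1,\dots,t_1^\delta):t_0,t_1\in\mathbb R\}$.

The points of a piece outside its vertex are called *curved*.

A piece spans $U$ and is defined by quadratic equations. Every form vanishing on it has $R$ in its kernel. At a curved point $z$ there are $b,w\in U$, with $b$ outside the piece, such that every form $G$ vanishing on the piece satisfies

$$G(z)=G(z,b)=G(b)+2G(z,w)=0.\tag{4}$$

For a quadric, choose $b$ with $Q(z,b)=0\ne Q(b)$ and solve for $w$. For a moment cone, rescale and change the parameter so that $\pi z=e_0$, and take $\pi b=e_1$, $\pi w=e_2$.

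**Definition 2.3.** The system $g$ is *admissible* if the following holds in some basis of $\mathbb R^n$. There is a strongly chordal graph $\Gamma$ on $\{1,\dots,n\}$, with maximal cliques $K_1,\dots,K_r$. There are pieces $V_k$, with vertices $R_k$, in the coordinate subspaces $U_k\doteq\mathbb R^{K_k}$. One has $V=V_1\cup\dots\cup V_r$, and $\mathcal G$ consists of all the forms vanishing on $V$. Finally, with $I(z)\doteq\{j:z\in U_j\}$:

**(A1)** $U_j\cap U_k\subseteq V_k$ for $j\ne k$.

**(A2)** No point is curved in two pieces.

**(A3)** If $z,z'$ are curved in $V_k$ and $\operatorname{span}\{z,z'\}\subseteq V_k$, then one of $I(z)$, $I(z')$ contains the other.

Adding free variables preserves admissibility: join each new vertex of the graph to all the others.

We write $T(z)\doteq\sum_{j\in I(z)}U_j$. Let $\mathcal G_\Gamma$ be the span of the products $x_ix_j$ with $i,j$ distinct and nonadjacent. Let $\mathcal G_k$ consist of the forms on $U_k$ that vanish on $V_k$, extended to $\mathbb R^n$ through the coordinate projection onto $U_k$.

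**Lemma 2.4.** *Assume the conditions of Definition 2.3, except possibly* (A2) *and* (A3). *Then $\mathcal G=\mathcal G_\Gamma+\sum_k\mathcal G_k$, and the forms in $\mathcal G_k$ vanish on $U_j$ for $j\neq k$. Moreover, let $z\in\bigcup_jU_j$ and $u\in T(z)$. Then $G(z,u)=0$ for all $G\in\mathcal G_\Gamma$, and also for all $G\in\mathcal G_k$ unless $z\in U_k\setminus R_k$.*

*Proof.* The projection onto $U_k$ maps $U_j$ into $U_j\cap U_k\subseteq V_k$. Hence the forms in $\mathcal G_k$ vanish on $U_j$. Subtracting from $G\in\mathcal G$ the extensions of its restrictions to the $U_k$ leaves a form that vanishes on every $U_k$. Such a form lies in $\mathcal G_\Gamma$.

For the last assertion we may take $u\in U_j$ with $j\in I(z)$. Then either $G$ vanishes on $U_j$, or $j=k$ and $z\in R_k\subseteq\ker G$. $\square$

**Theorem 2.5.** *Let $g$ be a system of quadratic forms satisfying* (S). *The following assertions are equivalent:*

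(a) *for every affine subspace $C$ and every quadratic function $f$ with $\mu$ finite, strong duality holds if and only if* (1) *has finite slope;*

(b) *$g$ has property* (P);

(c) *$g$ is admissible.*

For (a) $\Rightarrow$ (b), take $C=L$ and $f=F$, so that $\mu=0$. Section 3 proves (c) $\Rightarrow$ (b). Applied with one more free variable, this gives (c) $\Rightarrow$ (a). Section 4 proves (b) $\Rightarrow$ (c).

**Remark 2.6.** If $g$ is admissible, then (a) also holds for the constraints $g(Dx+c)=0$, whatever $D$ and $c$ are. Indeed, $y=Dx+c$ may be counted among the linear equations. Every single quadratic equation is obtained in this way from a quadric piece. Writing an inequality as $q(x)+t^2=0$ recovers the characterization in [10].

If (P) holds without (S), the restriction of $g$ to $\operatorname{span}V$ satisfies both conditions and is therefore admissible. In that case we do not classify the behavior of the equations off $\operatorname{span}V$.

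**Example 2.7.** Consider the constraints

$$x_1y_2=x_2y_1=(x_1+x_2)(y_1+y_2)=0,\qquad y_1y_2=y_1(y_1+y_2)=y_2(y_1+y_2)=0.$$

They are the restriction to a subspace of $\mathcal G_\Gamma$, where $\Gamma$ is the sun with $h=3$. This graph is chordal, so the S-lemma holds for $\mathcal G_\Gamma$ on $\mathbb R^6$.

Let $f=x_1y_1$, so that $\mu=0$. The identity

$$f^2-(x_1y_1+x_2y_2)f+(x_1y_2)(x_2y_1)=0$$

gives $|f|\le\kappa\|g\|$, so the slope is finite. A nonnegative Lagrangian would vanish for $y=0$, and hence could have no terms $x_iy_j$. These terms cannot all be cancelled, so strong duality fails.

## 3 Admissible systems have multipliers

### 3.1 Products of linear forms

Let $\ell_1,\dots,\ell_n$ be arbitrary linear forms on a space $L$, indexed by the vertices of $\Gamma$. For a set $\sigma$ of vertices put

$$L_\sigma\doteq\{x\in L:\ell_i(x)=0\ \ \forall\, i\notin\sigma\},\qquad N[\sigma]\doteq\bigcap_{i\in\sigma}N[i].$$

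The empty set counts as a clique, and $N[\emptyset]$ is the set of all vertices.

**Theorem 3.1.** *Let $\Gamma$ be strongly chordal, and let $F$ be a form on $L$. The following assertions are equivalent:*

(a) *$F+G\ge0$ for some combination $G$ of the products $\ell_i\ell_j$ with $i,j$ distinct and nonadjacent;*

(b) *for each clique $\sigma$, one has $F\ge0$ on $L_\sigma$, and $F(z,L_{N[\sigma]})=0$ for every $z\in L_\sigma$ with $F(z)=0$.*

*Proof.* (a) $\Rightarrow$ (b): The allowed forms $G$ vanish on $L_\sigma\times L_{N[\sigma]}$, and $L_\sigma\subseteq L_{N[\sigma]}$.

(b) $\Rightarrow$ (a): We use induction on $n$, the case $n=0$ being trivial. Let $v$ be a simple vertex and $L'\doteq\ker\ell_v$. Condition (b) passes to $L'$ and $\Gamma-v$. Hence there is an allowed $G'$ such that $\Phi\doteq F+G'$ is nonnegative on $L'$. We may assume $\ell_v\ne0$.

Let $P$ be the set of neighbors $p$ of $v$ such that $\ell_v$ vanishes on $L_{N[p]}$. For $p\in P$, the form $\ell_v$ is a combination of the $\ell_j$ with $j\notin N[p]$. Thus $\ell_v\ell_p$ is allowed. Consequently $\ell_v\ell$ is allowed for every linear form $\ell$ vanishing on $U\doteq L_{N[v]\setminus P}$. Note that $\Phi=F\ge0$ on $U$.

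We claim that $\Phi(z,L)=0$ whenever $z\in U\cap L'$ and $\Phi(z)=0$. Put $\sigma=\{i:\ell_i(z)\ne0\}$. Since $v$ is simple, either $\sigma=\emptyset$, or $N[\sigma]=N[p]$ for some neighbor $p\notin P$ of $v$. In both cases $L_{N[\sigma]}$ contains a vector $u\notin L'$. We have $\Phi(z,u)=0$ by (b), and $\Phi(z,L')=0$ by nonnegativity on $L'$. The claim follows.

Choose $e$ with $\ell_v(e)=1$, taking $e\in U$ if possible. By the claim, we may subtract from $e$ a vector of $U\cap L'$ so that $\Phi(e,U\cap L')=0$. Let $\theta=0$ if $e\in U$, and $\theta=\Phi(e)$ otherwise. Define

$$\ell(x+te)\doteq-2\Phi(x,e)-t\theta,\qquad x\in L'.$$

Then $\ell$ vanishes on $U$, and

$$(\Phi+\ell_v\ell)(x+te)=\Phi(x)+t^2(\Phi(e)-\theta)\ge0.\qquad\square$$

### 3.2 The curved pieces

Let $g$ be admissible, and let $F$ have finite slope on $L$. Put $L_k\doteq L\cap U_k$ and $L(z)\doteq L\cap T(z)$.

**Proposition 3.2.** *For each piece $V_k$ there is $G_k\in\mathcal G_k$ such that*

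(i) *$F+G_k\ge0$ on $L_k$;*

(ii) *$(F+G_k)(z,L(z))=0$ for every zero $z$ that is curved in $V_k$.*

*Proof.* For a flat piece take $G_k=0$. Otherwise let $\mathcal G'\doteq\mathcal G_\Gamma+\sum_{j\ne k}\mathcal G_j$. By Lemma 2.4, (A1) and (A2),

$$G|_{U_k}=0,\qquad G(z,T(z))=0\qquad\text{for }G\in\mathcal G'\text{ and }z\text{ curved in }V_k.\tag{5}$$

In this proof, "curved" refers to $V_k$.

**Case 1: $V_k$ is a quadric.** Here $\mathcal G_k=\mathbb RQ$. By (5) and Lemma 2.1(c), some $\lambda_0Q$ satisfies (i).

Let $z$ be a curved zero. By (5) and Lemma 2.1(a), $F(z,u)=0$ whenever $u\in L(z)$ and $Q(z,u)=0$. If $Q(z,L(z))=0$, condition (ii) therefore holds at $z$ for every multiple of $Q$. Otherwise call $z$ *active*. For active $z$ there is a unique $\lambda_z$ such that

$$\Phi_z(z,L(z))=0,\qquad\text{where }\Phi_z\doteq F+\lambda_zQ.$$

It suffices to prove that each $\lambda_zQ$ satisfies (i) and that all the $\lambda_z$ coincide.

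Let $g'$ list a basis of $\mathcal G'$. For active $z$ there is $\kappa'$ such that

$$\Phi_z(b)\ge-\kappa'\|g'(b)\|\qquad\text{for all }b\in L(z)\text{ with }Q(z,b)=0.\tag{6}$$

To see this, choose $w\in L(z)$ with $2Q(z,w)=-Q(b)$. Along $z+tb+t^2w$, the values of $Q$, $g'$ and $F$ are $0$, $t^2g'(b)$ and $t^2\Phi_z(b)$, up to $O(t^3)$. The finite slope gives (6).

If $Q(z,L_k)=0$, then (5) and (6) give $\Phi_z\ge0$ on $L_k$. If $Q(z,L_k)\ne0$, then $\lambda_z=\lambda_0$, because $(F+\lambda_0Q)(z,L_k)=0$. Thus $\lambda_zQ$ satisfies (i).

Now let $z,z'$ be active. If $Q(z,z')\ne0$, both multipliers equal $-F(z,z')/Q(z,z')$. Otherwise $\operatorname{span}\{z,z'\}\subseteq V_k$, and this span consists of zeros. By (A3) we may assume $L(z)\subseteq L(z')$. Choose $u\in L(z)$ with $Q(z,u)\ne0$. There are two possibilities.

- If $Q(z',u)\ne0$, rescale $z'$ so that $Q(z',u)=Q(z,u)$. Then $u$ is tangent at $z-z'$. Hence $F(z,u)=F(z',u)$, which gives $\lambda_z=\lambda_{z'}$.
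- If $Q(z',u)=0$, apply (6) at $z'$ with $b=z+tu$. By (5), $g'(b)=O(t^2)$. Hence $\Phi_{z'}(z,u)=0$, and again $\lambda_z=\lambda_{z'}$.

**Case 2: $V_k$ is a moment cone.** Extend $\pi$ to $\mathbb R^n$ through the coordinate projection. Then $\mathcal G_k$ consists of the forms $B\circ\pi$ with $B$ vanishing on $\gamma(t)\doteq(1,t,\dots,t^\delta)$. We identify linear forms on $\mathbb R^{\delta+1}$ with polynomials of degree at most $\delta$.

The form $F$ is nonnegative on $R\doteq L\cap R_k$. By Lemma 2.1(a), every zero in $R$ is $F$-orthogonal to $L_k$. Hence $L_k=R\oplus L^0$ with $F(R,L^0)=0$. Transport $F|_{L^0}$ by $\pi$ to a form $F_0$ on $P\doteq\pi L_k$. It is nonnegative on $P\cap M_\delta$.

For a curved zero $z$, Lemma 2.1(a) and (5) give

$$F(z,u)=0\qquad\text{if }u\in L(z)\text{ and }\pi u=0.\tag{7}$$

If $P=\mathbb R^{\delta+1}$, the nonnegative polynomial $F_0(\gamma(t))$ is a sum of squares. This gives (i). Then (ii) follows from (7), since $L(z)=L^0+(L(z)\cap\ker\pi)$.

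Suppose from now on that $P\ne\mathbb R^{\delta+1}$. Change the parameter so that $\infty$ is not a common root of $P^\perp$. Write $P^\perp=p\,\mathcal B$, where $\mathcal B$ is a space of binary forms of degree $\delta-\deg p$ with no common root.

Let $\tau_1,\dots,\tau_h$ be the real roots of $p$ at which $F_0\circ\gamma$ vanishes, with multiplicities $\nu_1,\dots,\nu_h$ in $p$. Expand $\gamma(\tau_i+t)=\sum_at^a\gamma_{i,a}$. Then $\gamma_{i,a}\in P$ for $a<\nu_i$, and the vectors $\gamma_{i,0}$ are independent.

*Step 1: one zero for each root.* Up to scale, a curved zero satisfies $\pi z=\gamma_{i,0}$ for some $i$. Among these zeros, (A3) provides one, $z_i$, with the largest set $I(z_i)$. For any other such $z$, the difference $z-z_i$ is a zero at which all of $L(z)$ is tangent. Thus (ii) needs to be checked only at $z_1,\dots,z_h$.

Put $P_i\doteq\pi L(z_i)$ and

$$\mathcal W\doteq P\cdot P+\sum_i\gamma_{i,0}\cdot P_i .$$

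Define a linear functional $\varphi$ on $\mathcal W$ by $\varphi=F_0$ on $P\cdot P$ and $\varphi(\gamma_{i,0}\cdot\pi u)=F(z_i,u)$ for $u\in L(z_i)$. This is consistent because of (7) and the following fact: $\sum_i\gamma_{i,0}\cdot a_i\in P\cdot P$ forces every $a_i\in P$.

Let $\mathcal H$ be the span of the matrices $\gamma(t)\cdot\gamma(t)$. It suffices to find a form $\Psi\ge0$ on $\mathbb R^{\delta+1}$ that vanishes at the $\gamma_{i,0}$ and agrees with $\varphi$ on $\mathcal W\cap\mathcal H$. Indeed, $\Psi-\varphi$ then extends from $\mathcal W$ to a form $B$ annihilating $\mathcal H$, and $G_k=B\circ\pi$ satisfies (i) and (ii).

*Step 2: the space $\mathcal W\cap\mathcal H$.* Identify $\mathcal H$ with the dual of the polynomials of degree at most $2\delta$, by $X(ab)=a^\top Xb$. Put $\rho=\prod_i(t-\tau_i)$.

Each $X\in\mathcal W\cap\mathcal H$ annihilates $ab$ whenever $a\in p\mathcal B$ and $b$ is a multiple of $\rho$ of degree at most $\delta$. Now $\mathcal B$ contains two coprime forms of degree $e=\delta-\deg p$, or a nonzero constant if $e=0$. These generate all binary forms of any degree at least $2e$. Since $\delta-h\ge e$, the products $ab$ span all multiples of $p\rho$ of degree at most $2\delta$. Therefore

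$$X=X_0+\sum_ic_iD_i .$$

Here $X_0$ annihilates the multiples of $p$, and $D_i$ takes the coefficient of $(t-\tau_i)^{\nu_i}$. Every such $X_0$ lies in $P\cdot P$, while

$$D_i=\sum_{a+b=\nu_i}\gamma_{i,a}\cdot\gamma_{i,b}\equiv2\gamma_{i,0}\cdot\gamma_{i,\nu_i}\pmod{P\cdot P}.$$

Hence $X\in\mathcal W$ exactly when $c_i=0$ for all $i$ with $\gamma_{i,\nu_i}\notin P_i$.

Let $\tilde p$ be the product of $p$ and the factors $t-\tau_i$ for which $\gamma_{i,\nu_i}\in P_i$. We have shown that $\mathcal W\cap\mathcal H$ is the dual of $\mathbb R[t]/(\tilde p)$. On this space, $\varphi$ is given by a class $\psi\in\mathbb R[t]/(\tilde p)$.

*Step 3: $\psi$ is a sum of squares.* Let $\tilde\nu_i\in\{\nu_i,\nu_i+1\}$ be the multiplicity of $\tau_i$ in $\tilde p$. Choose vectors $x_a$, for $a<\tilde\nu_i$, with $\pi x_a=\gamma_{i,a}$. Take $x_0=z_i$, take $x_a\in L^0$ for $0<a<\nu_i$, and take $x_{\nu_i}\in L(z_i)$ when it occurs. By (5), the curve $x(t)=\sum_at^ax_a$ satisfies

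$$g(x(t))=O(t^{\tilde\nu_i}),\qquad F(x(t))=\psi(\tau_i+t)+O(t^{\tilde\nu_i}).$$

By Lemma 2.1(a), $\psi$ is a square modulo $(t-\tau_i)^{\tilde\nu_i}$. Its square root vanishes at $\tau_i$, so it needs to be prescribed only modulo $(t-\tau_i)^{\nu_i}$.

At the other real roots of $p$, $\psi$ is positive and has a local square root. At the nonreal roots we use

$$\psi=\Big(\frac{\psi+1}2\Big)^2+\Big(\pm\sqrt{-1}\,\frac{\psi-1}2\Big)^2,$$

with opposite signs at conjugate roots. Hermite interpolation gives real polynomials $h_1,h_2$ of degree less than $\deg p\le\delta$ with $h_1^2+h_2^2\equiv\psi$ modulo $\tilde p$. Regard $h_1,h_2$ as linear forms and take $\Psi=h_1^2+h_2^2$. $\square$

**Proof of (c) $\Rightarrow$ (b) in Theorem 2.5.** Let $\Phi\doteq F+\sum_kG_k$. By Lemma 2.4 and (i), $\Phi\ge0$ on each $L_k$. Let $z\in\bigcup_kL_k$ satisfy $\Phi(z)=0$. We show that $\Phi(z,L(z))=0$.

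- If $z\notin V$, then (A1) shows that $z$ lies in only one $U_k$. Thus $L(z)=L_k$, and nonnegativity suffices.
- If $z$ is curved in $V_k$, use (ii), (A2) and Lemma 2.4.
- Otherwise $z\in V$ and all of $T(z)$ is tangent at $z$, so Lemma 2.1(a) applies.

Since $T(z)=\mathbb R^{N[\operatorname{supp}z]}$, the form $\Phi$ satisfies condition (b) of Theorem 3.1. That theorem supplies the remaining multiplier in $\mathcal G_\Gamma$. $\square$

## 4 No other system has the property

Throughout this section $g$ satisfies (P) and (S).

### 4.1 Two obstructions

**Lemma 4.1.** *$V$ spans $\mathbb R^n$. If $L$ is spanned by $V\cap L$, every form nonnegative on $V\cap L$ has a multiplier on $L$, and every form on $L$ vanishing on $V\cap L$ belongs to $\mathcal G|_L$.*

*Proof.* Let $L=\mathbb R^n$, or let $L$ be spanned by $V\cap L$. Then $\mathcal G|_L$ contains no nonzero semidefinite form, so its sum with the semidefinite cone is closed. If $F\ge0$ on $V\cap L$, then $F+\varepsilon\|x\|^2$ has finite slope by Lemma 2.1(b). Hence $F$ has a multiplier.

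Applying this to $-\ell^2$, with $\ell$ vanishing on $V$, shows that $V$ spans $\mathbb R^n$. Finally, a semidefinite form that vanishes on a spanning set is zero. $\square$

**Lemma 4.2.** *Let $Z\subseteq L$ be subspaces, with $Z$ spanned by $V\cap Z$. Suppose that for each nonzero $z\in V\cap Z$ and each $u\in L\setminus Z$, some $G\in\mathcal G$ vanishes on $Z$ and has $G(z,u)\ne0$. Then $\mathcal G^\perp\cap(Z\cdot L)\subseteq Z\cdot Z$.*

*Proof.* Write $L=Z\oplus W$, and suppose that $X\in\mathcal G^\perp\cap(Z\cdot L)$ is not in $Z\cdot Z$. Choose a bilinear form $\beta$ on $Z\times W$ such that

$$F(y+w)\doteq\beta(y,w)+c\|w\|^2$$

has $\langle F,X\rangle\ne0$. This number does not depend on $c$.

The hypothesis gives $\|g(y+w)\|\ge c'\|w\|$, with $c'>0$, in a neighborhood of the unit vectors of $V\cap Z$. On the unit vectors of $V\cap L$ outside that neighborhood, $\|w\|$ is bounded away from zero. So $F>0$ at those vectors when $c$ is large. By Lemma 2.1(b), $F$ has finite slope.

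Thus $F+G\ge0$ on $L$ for some $G\in\mathcal G$. The kernel of $F+G$ contains $V\cap Z$, and hence $Z$. Therefore $\langle F,X\rangle=\langle F+G,X\rangle=0$, a contradiction. $\square$

**Lemma 4.3.** *There are no triples $(z,b_1,w_1)$ and $(z,b_2,w_2)$, with $b_1,b_2$ independent, such that both satisfy* (4) *for all $G\in\mathcal G$ and every form on $\operatorname{span}\{b_1,b_2\}$ is the restriction of a member of $\mathcal G$.*

*Proof.* Suppose that such triples exist, and put $w=w_1+w_2$. The vectors $z,b_1,b_2,w$ are independent. Let $\alpha,\beta_1,\beta_2,\xi$ be the corresponding coordinates on their span $L$.

On $\{\alpha=1\}$, three members of $\mathcal G$ equal $\beta_1^2-\xi$, $\beta_2^2-\xi$ and $\beta_1\beta_2$, up to $O(|\xi|(\|\beta\|+|\xi|))$. Hence $\|g\|\ge c'(\|\beta\|^2+|\xi|)$ near $z$, with $c'>0$. Also $V\cap L\cap\{\xi=0\}=\mathbb Rz$. As in the preceding proof, $F\doteq-\|\beta\|^2+c\xi^2$ has finite slope for large $c$.

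If $F+G\ge0$ on $L$, then $z\in\ker(F+G)$, so $G(z,w)=0$. By (4), $G(b_1)+G(b_2)=0$. Thus $(F+G)(b_1)+(F+G)(b_2)=-2$, which is impossible. $\square$

### 4.2 The components

Let $\mathcal X$ be the Zariski closure of the projectivization of $V$ in complex projective space. We use three published results.

1. Suppose that a reduced nondegenerate real projective variety, possibly reducible, has Zariski dense real points. Then every nonnegative quadratic form on it is a sum of squares of linear forms if and only if it is 2-regular [3, Theorem 9].
2. A reduced projective variety is 2-regular if and only if its components have minimal degree in their spans and can be ordered so that, for $k\ge2$,
$$\mathcal X_k\cap(\mathcal X_1\cup\dots\cup\mathcal X_{k-1})=\operatorname{span}\mathcal X_k\cap\operatorname{span}(\mathcal X_1\cup\dots\cup\mathcal X_{k-1})$$
[7, Theorem 0.4].
3. A variety of minimal degree is a linear space, a quadric hypersurface, or a cone (possibly with empty vertex) over the Veronese surface or over a smooth rational normal scroll. Rational normal curves count as scrolls [8].

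By Lemma 4.1, these results apply to $\mathcal X$, and $\mathcal G$ consists of all forms vanishing on $V$. Each component $\mathcal X_k$ has dense real points. Let $V_k$ be its real cone and $U_k\doteq\operatorname{span}V_k$. Define $I(z)$ and $T(z)$ as before.

The subspace $\Lambda_k\doteq U_k\cap(U_1+\dots+U_{k-1})$ lies in $V_k$ and in $V_1\cup\dots\cup V_{k-1}$. Being irreducible, it lies in one $V_{p(k)}$ with $p(k)<k$. The edges $\{k,p(k)\}$ form a tree, and we call $\Lambda_k$ the *space* of that edge. It is a proper subspace of both $U_k$ and $U_{p(k)}$, since no component contains another.

**Lemma 4.4.**

(a) *Deleting an edge leaves two subtrees whose spans meet exactly in the space of that edge. Consequently* (A1) *holds, $V\cap U_k=V_k$, and every nonempty $I(z)$ is a subtree.*

(b) *Let $j_1,\dots,j_h$ be distinct nodes outside a subtree $\mathcal S$. Let $e_i\in U_{j_i}$ lie outside the space of the first edge from $j_i$ toward $\mathcal S$. Then the $e_i$ are independent modulo $\sum_{j\in\mathcal S}U_j$.*

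(c) *If $z\in V$ and $u\notin T(z)$, there is a form $G$ that vanishes on all the $U_j$ and has $G(z,u)\ne0$.*

*Proof.* (a): Use induction on the number of components. For the last edge this is the definition of $\Lambda_r$. For an earlier edge, let $A,B$ be the two spans before $U_r$ is attached, and suppose it is attached to the side of $A$. If $a+u=b$ with $a\in A$, $u\in U_r$ and $b\in B$, then $u\in\Lambda_r\subseteq A$. Hence $b\in A\cap B$. It follows that a point of $U_j\cap U_k$ lies in all the edge spaces on the path from $j$ to $k$, which gives the remaining assertions.

(b): In a nontrivial relation, take a node farthest from $\mathcal S$ among those that occur. Apply (a) to its first edge toward $\mathcal S$.

(c): Consider the branches left after deleting $I(z)$ from the tree. For each branch, let $A$ be its span and $A'$ the span of all the other nodes. By (a), $A\cap A'\subseteq T(z)$ and $z\notin A$. If $u$ belonged to every $A'$, then decomposing $u$ along $I(z)$ and the branches would give $u\in T(z)$. So $u\notin A'$ for some branch. Choose linear forms $\ell,\ell'$ vanishing on $A,A'$ respectively, with $\ell(z)\ne0$ and $\ell'(u)\ne0$. Take $G=\ell\ell'$. $\square$

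**Proposition 4.5.** *Every $V_k$ is a piece.*

*Proof.* An irreducible quadric with dense real points is indefinite of rank at least three.

For the other types, the standard coordinates may be taken real. Indeed, the vertex is real, and a real form of $\mathbb P^1$ or $\mathbb P^2$ with a real point is the standard one. A smooth scroll of degree at least three has a unique ruling, which is therefore real. Such a scroll thus comes from a real vector bundle on $\mathbb P^1$, and this bundle splits.

By Lemma 4.1, all quadratic equations of $V_k$ belong to $\mathcal G|_{U_k}$. We work in a complement of the vertex and exclude two cases.

*The Veronese surface.* Here $V_k=\{\pm yy^\top:y\in\mathbb R^3\}$. The curves $y=(1,t,0)$ and $y=(1,0,t)$ give two triples satisfying (4) at the same point. On the span of their velocities, the equations $X_{0i}X_{0j}-X_{00}X_{ij}$, for $i,j\in\{1,2\}$, give all quadratic forms. This contradicts Lemma 4.3.

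*A scroll of degree at least three that is not a curve.* Its equations are the $2\times2$ minors of a two-row matrix made of at least two Hankel blocks, with at least three columns in all. Let $Z$ be the coordinate space of a smallest block, and let $\gamma(t)$ be its moment curve.

The other blocks have at least two columns in all. Writing $\mathrm i=\sqrt{-1}$, choose a complex point $\eta$ supported on those blocks whose columns are all multiples of $(1,\mathrm i)^\top$, two of them being $(1,\mathrm i)^\top$ and $(\mathrm i,-1)^\top$. Put

$$L\doteq Z+\operatorname{span}\{\operatorname{Re}\eta,\operatorname{Im}\eta\}.$$

For every complex $c\neq0$, the two chosen columns of $\operatorname{Re}(c\eta)$ are independent. Therefore the minors that use one column of the smallest block and one of these columns verify the hypothesis of Lemma 4.2.

The complex span of $\gamma(\mathrm i)$ and $\eta$ lies in the complex scroll. Hence $\operatorname{Re}(\gamma(\mathrm i)\cdot\eta)$ belongs to $\mathcal G^\perp\cap(Z\cdot L)$. It does not belong to $Z\cdot Z$, a contradiction. $\square$

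We record a consequence. Fix $k$, and let $j\ne k$ and $z\in V_j$. Then there is $e\in U_j$ that is tangent at $z$ and lies outside the space of the first edge from $j$ toward $k$. If $z\in R_j$, any vector of $U_j$ outside that space will do. If $z$ is curved, take $b$ from (4). We call such an $e$ *outward* at $z$.

### 4.3 The incidence structure

A *cycle* in a family of subspaces consists of vectors $z_1,\dots,z_h$, with $h\ge3$, whose sum is zero and whose span $Z$ has dimension $h-1$, such that each $\mathbb Rz_i$ equals $A\cap Z$ for some member $A$.

**Lemma 4.6.** *For each $k$, the family $\{U_k\cap U_j\}_j$ has no cycle.*

*Proof.* Suppose that $z_1,\dots,z_h$ is a cycle, with $U_{j_i}\cap Z=\mathbb Rz_i$. The $j_i$ are distinct and differ from $k$, and $z_i\in V_{j_i}$ by (A1). Choose outward vectors $e_i\in U_{j_i}$ at $z_i$, and put

$$L\doteq Z+\operatorname{span}\{e_i-e_h:i<h\},\qquad X\doteq\sum_{i\le h}z_i\cdot e_i=\sum_{i<h}z_i\cdot(e_i-e_h).$$

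Then $X\in\mathcal G^\perp\cap(Z\cdot L)$, and $X\notin Z\cdot Z$ by Lemma 4.4(b).

For nonzero $z\in V\cap Z$, the subtree $I(z)$ contains $k$ and at most one of the $j_i$. Every $u\in L\setminus Z$ involves at least two of the $e_i$. Thus $u\notin T(z)$ by Lemma 4.4(b). Lemma 4.4(c) now verifies the hypothesis of Lemma 4.2, a contradiction. $\square$

**Lemma 4.7.** *Let $\mathcal A$ be a finite family of subspaces without cycles, and let $\overline{\mathcal A}$ be its closure under intersections. For $W\in\overline{\mathcal A}$, let $W^-$ be the sum of the members of $\overline{\mathcal A}$ strictly contained in $W$. Let $B_W$ be a basis of a complement of $W^-$ in $W$. Then the $B_W$ together are linearly independent, and those with $W\subseteq A$ form a basis of $A$ for each $A\in\overline{\mathcal A}$.*

*Proof.* We begin with a fact about any family without cycles.

$(*)$ Suppose that $Y$ has a basis $y_1,\dots,y_h$ in which each $\mathbb Ry_i$ is the intersection of $Y$ with a member. Then every member containing $\sum_iy_i$ contains $Y$.

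Indeed, for a member $A$, the space $A\cap Y$ is spanned by its vectors of minimal support in this basis. If such a vector had two or more nonzero terms, these terms and the negative of the vector would form a cycle. Hence $A\cap Y$ is spanned by some of the $y_i$, and $(*)$ follows.

Adjoining the intersection $A\cap A'$ of two members creates no cycle. In a new cycle, exactly one line, say $\mathbb Rz_1$, would come from $A\cap A'$. Applying $(*)$ to the basis $z_2,\dots,z_h$ would give $Z\subseteq A\cap A'$, which is impossible. Hence $\overline{\mathcal A}$ has no cycle.

Now let $y\in W$ be a sum $y_1+\dots+y_h$, where $y_i\in A_i\in\overline{\mathcal A}$ and $A_i\not\supseteq W$. Take $h$ minimal. Then the $y_i$ are independent, and their span $Y$ satisfies $A_i\cap Y=\mathbb Ry_i$; otherwise one term could be eliminated. By $(*)$, $y_i\in W\cap A_i$ for every $i$. Thus $y\in W^-$.

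Applying this to a maximal $W$ occurring in a linear relation among the $B_W$ proves independence. The spanning assertion follows by induction on the dimension. $\square$

**Proof of (b) $\Rightarrow$ (c) in Theorem 2.5.**

*The graph.* Choose the sets $B_W$ of Lemma 4.7 once for all intersections $W$ of the spaces $U_j$. By Lemmas 4.6 and 4.7, those with $W\subseteq U_k$ form a basis of $U_k$. This basis contains a basis of $\Lambda_k=U_k\cap U_{p(k)}$. Induction on $k$ shows that all these vectors together form a basis of $\mathbb R^n$.

In this basis $U_k=\mathbb R^{K_k}$. The sets $K_k$ are pairwise incomparable, and

$$K_k\cap(K_1\cup\dots\cup K_{k-1})\subseteq K_{p(k)}.$$

This running intersection property says that they are the maximal cliques of a chordal graph $\Gamma$.

Suppose that $\Gamma$ has an induced sun. Choose maximal cliques $K_k\supseteq\{a_1,\dots,a_h\}$ and $K_{j_i}\supseteq\{c_i,a_i,a_{i+1}\}$. The differences of the basis vectors indexed by $a_i$ and $a_{i+1}$ then form a cycle, contrary to Lemma 4.6. Hence $\Gamma$ is strongly chordal. Condition (A1) is in Lemma 4.4, so Lemma 2.4 is now available.

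*Condition* (A2). Suppose that $z$ is curved in $V_k$ and in $V_j$, with $j\neq k$. Take triples $(z,b_1,w_1)$ and $(z,b_2,w_2)$ satisfying (4) in these two pieces. Some form in $\mathcal G_k$ is nonzero at $b_1$ and zero at $b_2$. Some form in $\mathcal G_j$ does the opposite.

By (A1), $b_1$ lies only in $U_k$ and $b_2$ only in $U_j$. So the union of their supports is not a clique. A nonadjacent pair in this union gives a product in $\mathcal G_\Gamma$ that vanishes at $b_1$ and $b_2$, but not on their span. These three forms span all forms on $\operatorname{span}\{b_1,b_2\}$, contrary to Lemma 4.3.

*Condition* (A3). Suppose that $z_1,z_2$ are curved in $V_k$ and that $Z\doteq\operatorname{span}\{z_1,z_2\}\subseteq V_k$. Suppose also that there are $j_1\in I(z_1)\setminus I(z_2)$ and $j_2\in I(z_2)\setminus I(z_1)$.

There are $u_1,u_2\in U_k$ such that $u_i$ is not tangent at $z_i$, and

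$$z_1\cdot u_1+z_2\cdot u_2\in\mathcal G^\perp.$$

For a quadric, arrange $Q(z_1,u_1)=-Q(z_2,u_2)=1$. For a moment cone, rescale so that $\pi z_1=\pi z_2$, and take $u_1=-u_2=w$, with $w$ as in (4).

Choose outward vectors $e_i\in U_{j_i}$ at $z_i$, and put

$$L\doteq Z+\operatorname{span}\{u_1+e_1,\,u_2+e_2\},\qquad X\doteq\sum_{i=1}^2z_i\cdot(u_i+e_i).$$

Then $X\in\mathcal G^\perp\cap(Z\cdot L)$ and $X\notin Z\cdot Z$.

Let $0\ne z\in Z$, and let $u\in L\setminus Z$ be tangent at $z$. By Lemma 4.4(c), $u\in T(z)$. By Lemma 4.4(b), $u$ can involve $u_i+e_i$ only if $z\in\mathbb Rz_i$. Thus $u$ involves exactly one of these vectors, and the corresponding $u_i$ is tangent at $z_i$. This is false, so no such $u$ exists. All forms in $\mathcal G$ vanish on $Z$. Hence Lemma 4.2 applies and gives a contradiction. $\square$

## 5 First-order conditions and the projection lemma revisited

Let $A$ be the Hessian of $f$. Strong duality implies the following two conditions.

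**(K1)** At every solution $\bar x$ of (1), there are $\lambda,y$ with $\nabla(f+\lambda^\top g)(\bar x)+H^\top y=0$.

**(K2)** Every $v\in V\cap\ker H$ satisfies $v^\top Av\ge0$. If equality holds, there is $\lambda$ with $\nabla(f+\lambda^\top g)(x)^\top v=0$ for all $x\in C$.

The multipliers may depend on $\bar x$ and on $v$. The next theorem determines when these conditions already produce a solution of the dual problem.

**Theorem 5.1.** *Let $g$ satisfy* (S). *The following assertions are equivalent:*

(a) *for every $C$ and $f$ with $\mu$ finite,* (K1) *and* (K2) *imply strong duality;*

(b) *$g$ is admissible, no piece is a moment cone, and every curved point lies in only one piece.*

*Proof.* After the homogenization of Section 2.1, (K1) and (K2) say the following: $F\ge0$ on $V\cap L$, and $F(z,u)=0$ for every zero $z$ and every $u\in L$ tangent at $z$.

(b) $\Rightarrow$ (a): Outside Proposition 3.2, Section 3 used only these two consequences of the finite slope. Now $L(z)=L_k$ for curved $z\in V_k$, so (ii) follows from (i).

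If $Q$ is indefinite on $L_k$, Lemma 2.1(c) gives (i). Otherwise $V\cap L_k$ is the kernel $E$ of $Q|_{L_k}$. Every zero in $E$ is then $F$-orthogonal to $L_k$. Hence $E$ has an $F$-orthogonal complement in $L_k$, on which $Q$ is definite. A large multiple of $\pm Q$ gives (i).

(a) $\Rightarrow$ (b): Finite slope implies (K1) and (K2), by Lemma 2.1(a). Thus $g$ is admissible by Theorem 2.5.

Suppose that $z$ is curved in $V_k$, and that either $V_k$ is a moment cone or $z$ lies in another piece $V_j$. Take $b,w$ as in (4). In the second case, add to $w$ a vector $e\in U_j\setminus U_k$. By (A2), $e$ is tangent at $z$, so (4) still holds for all $G\in\mathcal G$. Let $\alpha,\beta,\xi$ be the coordinates on $L\doteq\operatorname{span}\{z,b,w\}$.

By (4), $\mathcal G|_L$ contains a nondegenerate form. It also contains a nonzero form divisible by $\xi$. In the first case use the equation $y_2^2-y_1y_3$ of $M_\delta$. In the second case use a product in $\mathcal G_\Gamma$ that joins the supports of $b$ and $e$.

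Therefore $V\cap L$ is a finite union of lines, and only $\mathbb Rz$ lies in $\{\xi=0\}$. For large $c$, the problem with $C=L$ and $f=-\beta^2+c\xi^2$ satisfies (K1) and (K2), with $\lambda=0$. If $f+G\ge0$ on $L$, then $G(z,w)=0$, and so $G(b)=0$. This gives $(f+G)(b)=-1$, a contradiction. $\square$

**Example 5.2.** The system $x_1^2-x_0x_2=x_1x_3=x_2x_3=0$ is admissible, but its two pieces share a curved point. Add the equations $x_0=1$ and $x_3=x_2$, and minimize $cx_1^2$. There is only one feasible point, and (K1) and (K2) hold for every $c$.

Along $x_2=x_3=x_1^2$ one has $\|g\|=O(|x_1|^3)$. So the slope is finite exactly when $c\ge0$, and by Theorem 2.5 these are exactly the cases of strong duality.

**Corollary 5.3.** *Let $\Gamma$ be any graph, and let the constraints be $x_ix_j=0$ for all distinct nonadjacent $i,j$. The following assertions are equivalent:*

(a) *finite slope implies strong duality for every $C$ and $f$ with $\mu$ finite;*

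(b) (K1) *and* (K2) *imply strong duality for every such $C$ and $f$;*

(c) *$\Gamma$ is strongly chordal.*

*Proof.* Condition (S) holds, because the forms have zero diagonal. Theorem 5.1 gives (c) $\Rightarrow$ (b), and (b) $\Rightarrow$ (a) follows from Lemma 2.1(a).

Under (a), Section 4 shows that the components of $V$ are the coordinate subspaces of the maximal cliques of a strongly chordal graph in some basis. The dimensions of their intersections determine how many vertices lie in exactly a given set of maximal cliques. Hence that graph is isomorphic to $\Gamma$. $\square$

**Corollary 5.4.** (*Non-strict projection lemma with many blocks*) *Let $F$ be a real symmetric matrix of order $n$. Let $C_1,\dots,C_r$ be real matrices with $n$ columns, indexed by the vertices of a strongly chordal graph. Put $L_\sigma\doteq\bigcap_{i\notin\sigma}\ker C_i$. There exist matrices $Y_{ij}$ such that*

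$$F+\sum_{i<j\ \mathrm{nonadjacent}}\big(C_i^\top Y_{ij}C_j+C_j^\top Y_{ij}^\top C_i\big)\succeq0$$

*if and only if, for every clique $\sigma$ including the empty one,*

$$z\in L_\sigma\ \Longrightarrow\ z^\top Fz\ge0,\qquad\text{and}\qquad z\in L_\sigma,\ z^\top Fz=0\ \Longrightarrow\ Fz\perp L_{N[\sigma]}.$$

*Proof.* Replace each vertex $i$ by a clique with one vertex for each row of $C_i$, keeping the adjacencies between different blocks. This preserves strong chordality. Apply Theorem 3.1. $\square$

For two nonadjacent vertices this is the real case of the lemma in [16]. By Corollary 5.3, for every graph that is not strongly chordal, the criterion fails for some data.

## References

[1] J. Agler, J. W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern, *Linear Algebra Appl.*, **107** (1988), 101–149.

[2] C. J. Argue, F. Kılınç-Karzan, A. L. Wang, Necessary and sufficient conditions for rank-one-generated cones, *Math. Oper. Res.*, **48** (2023), 100–126.

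[3] G. Blekherman, R. Sinn, M. Velasco, Do sums of squares dream of free resolutions?, *SIAM J. Appl. Algebra Geom.*, **1** (2017), 175–199.

[4] G. Blekherman, G. G. Smith, M. Velasco, Sums of squares and varieties of minimal degree, *J. Amer. Math. Soc.*, **29** (2016), 893–913.

[5] J. V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.*, **29** (1991), 493–497.

[6] L. L. Dines, On the mapping of quadratic forms, *Bull. Amer. Math. Soc.*, **47** (1941), 494–498.

[7] D. Eisenbud, M. Green, K. Hulek, S. Popescu, Small schemes and varieties of minimal degree, *Amer. J. Math.*, **128** (2006), 1363–1389.

[8] D. Eisenbud, J. Harris, On varieties of minimal degree (a centennial account), *Proc. Sympos. Pure Math.*, **46**, Part 1 (1987), 3–13.

[9] M. Farber, Characterizations of strongly chordal graphs, *Discrete Math.*, **43** (1983), 173–189.

[10] F. Flores-Bazán, G. Cárcamo, A geometric characterization of strong duality in nonconvex quadratic programming with linear and nonconvex quadratic constraints, *Math. Program.*, **145** (2014), 263–290.

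[11] R. Grone, C. R. Johnson, E. M. Sá, H. Wolkowicz, Positive definite completions of partial Hermitian matrices, *Linear Algebra Appl.*, **58** (1984), 109–124.

[12] R. Hildebrand, Spectrahedral cones generated by rank 1 matrices, *J. Global Optim.*, **64** (2016), 349–397.

[13] T. N. Hoang, H. Q. Nguyen, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706 (2026).

[14] N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan, N. V. Tuyen, Hidden convexity of quadratic systems and its application to quadratic programming, arXiv:2601.13511 (2026).

[15] C. R. Johnson, J. Miller, Rank decomposition under combinatorial constraints, *Linear Algebra Appl.*, **251** (1997), 97–104.

[16] T. J. Meijer, T. Holicki, S. van den Eijnden, C. W. Scherer, W. P. M. H. Heemels, The non-strict projection lemma, *IEEE Trans. Automat. Control*, **69** (2024), 5584–5590.

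[17] J. J. Moré, Generalizations of the trust region problem, *Optim. Methods Softw.*, **2** (1993), 189–209.
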